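# A Worst-Case Lower Bound for Geodesic Descent in the Metric of a Self-Concordant Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hessian of a barrier turns the feasible region of a convex program into a Riemannian manifold on which the central path is a gradient line. For a linear objective and a $\nu$-self-concordant barrier, this line leads from the center to relative accuracy $\varepsilon$ in $O(\sqrt\nu\log(\nu/\varepsilon))$ short steps. One well-aimed geodesic would also suffice, and we ask whether an algorithm can profit from this.

§1 describes a model in which each step reveals an entire geodesic of the barrier metric, with the germ of the barrier along it. §2 derives a comparison principle for these geodesics. §§3–5 construct programs whose central path makes turns that a geodesic cannot follow unless it was aimed at them beforehand. §6 gives other programs on which one geodesic replaces $\Omega(\nu^{1/3}/\log\nu)$ exact line searches.

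The main theorem concerns large $\nu$, $\varepsilon\le1/100$, and a dimension polynomial in $\nu$ and $\log(1/\varepsilon)$. It says that every randomized method in this model needs
$$\Omega\big(\sqrt\nu\,\log(1/\varepsilon)/\log^2\nu\big)$$
steps in the worst case. For $\varepsilon\le1/\nu$, path following attains this bound up to the factor $\log^2\nu$.

**Mathematics Subject Classification:** 90C51, 90C60, 53C22, 65K05
**Key words:** geodesic descent, Hessian metric, self-concordant barrier, central path, oracle complexity.

## 1 Descent along the geodesics of a barrier metric

Let $Q\subset\mathbb R^n$ be bounded, open and convex, and let $f$ be a nonconstant linear function. A *$\nu$-barrier* is a smooth function $F:Q\to\mathbb R$ which has positive definite Hessian, tends to $+\infty$ at $\partial Q$, and satisfies
$$|D^3F[v,v,v]|\le 2D^2F[v,v]^{3/2},\qquad DF[v]^2\le\nu D^2F[v,v].$$
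Its minimizer $x_0$ is the *center*. A point $x\in Q$ is an *$\varepsilon$-solution* if
$$f(x)-\inf_Qf\le\varepsilon\,\big(f(x_0)-\inf_Qf\big).$$

The Riemannian metric $H=D^2F$ is complete [13]. The equation
$$D^2F[\ddot x,\cdot]+\theta\,D^3F[\dot x,\dot x,\cdot]=0\tag{1}$$
describes three families of curves:

1) for $\theta=0$, the straight lines;

2) for $\theta=\frac12$, the geodesics of $H$;

3) for $\theta=1$, the $H$-gradient lines of linear functions, among them the central path of $f$ (see [3], [14]).

Udrişte [17] studies iterations of the form
$$x_{k+1}=\exp_{x_k}(t_kX_k),\tag{2}$$
in which the steplength may come from a search along the geodesic. He remarks that negative curvature makes the choice of $X_k$ delicate, and he presents the central path as a gradient line of the barrier metric. Together these ideas raise a question. Path following gives an $\varepsilon$-solution in $O(\sqrt\nu\log(\nu/\varepsilon))$ steps [11], whereas by the Hopf–Rinow theorem a single step (2) on $(Q,H)$ can reach one. Does some rule for choosing $X_k$ and $t_k$ improve substantially on path following?

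Karmarkar [9] proposed studying the complexity of interior-point methods through Riemannian geometry. Nesterov and Todd [13] and Nesterov and Nemirovski [12] compared the lengths of central paths with Riemannian distances. These distances bound the number of *short* steps from below. Permenter [15] moves along geodesics of a symmetric cone and recovers the square-root bound. Barriers on curved ambient spaces are treated in [8], [5].

The lower bounds in [1], [6], [16] concern methods that stay in a neighborhood of the central path. In the oracle lower bounds [2], [4], [7], [10], a query returns data at one point. Among these, [4] and [7] exploit negative curvature, with a geometry known in advance. Here the exponential map itself depends on the unknown problem, and evaluating it may involve arbitrarily many adaptive evaluations of $F$.

**1.1. Definition.** Extend $F$ by $+\infty$ outside $Q$.

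- A *geodesic query* is a pair $(x,X)$ with $X\ne0$. If $x\in Q$, the answer is the whole geodesic $t\mapsto\exp_x(tX)$, $t\in\mathbb R$, with the germ of $F$ at each of its points. Otherwise the answer is "$x\notin Q$".
- A *line query* is a straight line. The answer is the germ of $F$ at each of its points.

A *method* knows $f$, $x_0$ and a family containing $F$. It makes queries adaptively and then outputs a point. It may use randomness and unlimited computation.

Exact geodesic searches, relaxed steplengths, parallel translation, Jacobi fields and derivatives of all orders along the queried curves are therefore free.

**1.2. Theorem.** *There are absolute constants $c,\nu_0>0$ with the following property. Let $\nu\ge\nu_0$ and $0<\varepsilon\le1/100$. For some $n\le\nu^{77}\log^2(1/\varepsilon)$ there is a finite family of $\nu$-barriers on bounded convex domains in $\mathbb R^n$, with a common center and a common linear objective, such that every method making at most*
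$$c\,\frac{\sqrt\nu\,\log(1/\varepsilon)}{\log^2\nu}$$
*geodesic and line queries finds an $\varepsilon$-solution with probability at most $1/4$ on some member of the family.*

The coefficient $\frac12$ in (1) matters: with $\theta=1$, one query would solve every problem. Nor can geodesics be simulated by a few line searches.

**1.3. Theorem.** *For $\nu\ge\nu_0$ there is a finite family of $\nu$-barriers in dimension $n\le\nu^2$, with a common center and objective, on which one geodesic query suffices for every $\varepsilon>0$. A method that uses only line queries, and finds a $\frac12$-solution with probability greater than $1/4$ on every member, needs at least $c\,\nu^{1/3}/\log\nu$ queries.*

Hiding a sequence of coordinates that must be discovered in order is a classical device (see [10], [2]). Our treatment of line queries is of this type, and no novelty is claimed for it. The new ingredient is Theorem 4.3, which traps geodesics of unrestricted length. We make no assertion about special barriers, such as that of linear programming, or about an oracle that joins two given points by a geodesic.

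Throughout, $\nu$ is sufficiently large. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $C$ and $c$ refer to absolute positive constants.

## 2 Comparison principle for the geodesics of a logarithmic barrier

Let $\Phi$ be smooth and negative on $Q$, with positive definite Hessian. Put
$$w=-\Phi,\qquad F=-\nu\log w,\qquad |v|^2=D^2\Phi[v,v].$$
Let $\nabla\Phi$ be the gradient for the metric $D^2\Phi$, and let $\lambda=|\nabla\Phi|$. Multiplying $F$ by a positive constant does not change the geodesics of $H$.

**2.1. Lemma.** *Replace the affine parameter $t$ of a nonconstant geodesic of $H$ by $\tau$, where $d\tau=w\,dt$. With dots denoting $d/d\tau$, there is a scalar function $\mu$ such that*
$$D^2\Phi[\ddot x,\cdot]+\tfrac12D^3\Phi[\dot x,\dot x,\cdot]=\mu\,D\Phi,\tag{3}$$
$$\ddot w=\mu w-\tfrac12|\dot x|^2,\qquad 2(w+\lambda^2)\mu=D^3\Phi[\nabla\Phi,\dot x,\dot x]-|\dot x|^2.\tag{4}$$
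*Moreover, $w|\dot x|^2+\dot w^2$ is a positive constant.*

**Proof.** We have
$$\frac{D^2F}\nu=\frac{D^2\Phi}w+\frac{D\Phi\otimes D\Phi}{w^2},$$
$$\frac{D^3F[v,v,\cdot]}\nu=\frac{D^3\Phi[v,v,\cdot]}w+\frac{2D\Phi[v]\,D^2\Phi[v,\cdot]+|v|^2D\Phi}{w^2}+\frac{2D\Phi[v]^2D\Phi}{w^3}.\tag{5}$$
Substitute $x_t=w\dot x$ and $x_{tt}=w^2\ddot x+w\dot w\dot x$ in the geodesic equation. This gives (3), with
$$\mu w=-D\Phi[\ddot x]-\tfrac12|\dot x|^2.$$
The first identity in (4) follows because $\ddot w=-D\Phi[\ddot x]-|\dot x|^2$. The second follows by evaluating (3) on $\nabla\Phi$. Finally, $H(x_t,x_t)=\nu(w|\dot x|^2+\dot w^2)$. ∎

For a constant vector $e$, equation (3) shows that $Y=-D\Phi[e]$ satisfies
$$\ddot Y=\mu Y+g,\qquad g=-\tfrac12D^3\Phi[e,\dot x,\dot x].\tag{6}$$
The coefficient $\mu$ depends on all the coordinates. Comparing $Y$ with $w$ eliminates it.

**2.2. Lemma (Comparison principle).** *Suppose $\ddot Y=\mu Y+g$ with $g\ge0$. Put $Z=Y/w$ and $p=w\dot Y-\dot wY$. Then*
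$$\dot Z=p/w^2,\qquad\dot p=wg+\tfrac12w|\dot x|^2Z.\tag{7}$$
*If $Z$ and $p$ are nonnegative at some time, both are nondecreasing from then on.*

**Proof.** Equations (7) follow from (4). They form a linear system with nonnegative coefficients and nonnegative source. Its Picard iteration preserves nonnegativity. ∎

## 3 Convex programs with hidden turns

Fix a smooth function $h$ with $h(0)=h'(0)=0$, $h''>0$, $h'''\le0$, and
$$h''(y)=e^{-y}\quad(y\le1),\qquad h''(y)=y^{-2}\quad(y\ge3).$$
Put $\kappa=yh'-h\ge0$. Inspection at $0$ and at $\pm\infty$ gives
$$|h'''|\lesssim(h'')^{3/2},\quad h'\le C,\quad h''\le1+(h')_-,\quad h\lesssim\frac{h'^2}{h''}\lesssim h(1+h).\tag{8}$$
Where $h(y)\le3\nu$, we also have $y\ge-2\log\nu$ and
$$|h'|+h''\lesssim\nu,\quad\kappa\lesssim h\log\nu,\quad y^2h''\lesssim h\log^2\nu,\quad h''-\frac{h'h'''}{h''}\gtrsim\frac{h''}\nu.\tag{9}$$
In the last inequality, the left side equals $1$ for $y\le0$ and is at least $h''$ for $y\ge0$.

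Our variables are $x=(s,z)$, where $z=(z_{ij})$, $1\le i\le N$, $1\le j\le d$. The objective is $f=s$. Let $W$ be smooth and positive on a bounded open interval $I$, and tend to zero at its ends. Let $r_i>0$ and $b_{ij}$ be smooth bounded functions on $I$. Define
$$\Phi=-\nu W(s)+\sum_{i,j}r_i(s)\,h(y_{ij}),\qquad y_{ij}=\frac{z_{ij}-b_{ij}(s)}{r_i(s)},\tag{10}$$
and $Q=\{s\in I,\ \Phi<0\}$. We omit the indices in sums over $(i,j)$.

Describe a tangent vector $v$ by $\dot s=ds(v)$ and $\dot y=dy(v)$. Along a straight line,
$$r\ddot y+2r'\dot s\dot y+(r''y+b'')\dot s^2=0.$$
Differentiating (10) with the help of this identity gives
$$\begin{aligned}
D\Phi[v]&=U\dot s+\sum rh'\dot y,\qquad |v|^2=a\dot s^2+\sum rh''\dot y^2,\\
D^3\Phi[v,v,v]&=a_1\dot s^3+\sum\big(rh'''\dot y^3-3r'h''\dot y^2\dot s-3(r''y+b'')h''\dot y\dot s^2\big),
\end{aligned}\tag{11}$$
where
$$U=-\nu W'+\sum r'h,\qquad a=-\nu W''-\sum(r''\kappa+b''h'),$$
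$$a_1=-\nu W'''-\sum(r'''\kappa+b'''h').$$

*Rescaling by $\sigma$* means dividing $s$ by $\sigma$ and dividing $z,W,r,b$ by $\sqrt\sigma$. It preserves $y$, divides $\Phi$ by $\sqrt\sigma$, and changes $F$ by a constant. Put $K=(\log\nu)^{3/2}$.

**3.1. Lemma.** *Suppose that at each $s\in I$, after a suitable rescaling,*

1) $W\lesssim1$, $-W''\asymp1$ *and* $|W'''|\lesssim1$;

2) $r\ge W/3$, $r\gtrsim1$, $|r'|+|r''|+|r'''|\lesssim1$ *and* $r''\le Cr/K$;

3) $0\le b''\lesssim\nu/\sqrt{\log\nu}$ *and* $|b'''|\lesssim\sqrt\nu\,(1+b'')$, *with $b''=b'''=0$ for all but at most one pair $(i,j)$.*

*Then $Q$ is bounded and convex, and $C_0F$ is a $C_0\nu$-barrier for an absolute constant $C_0$. In the rescaled variables, $a\gtrsim\nu$ and $|D^3\Phi[v,v,v]|\lesssim|v|^3$.*

**Proof.** On $Q$ we have $\sum rh<\nu W$. Hence $\sum h\lesssim\nu$, and (9) applies to every coordinate. The positive parts of $\sum r''\kappa$ and $\sum b''h'$ are $O(\nu/\sqrt{\log\nu})$. Together with (8), this gives
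$$a\gtrsim\nu+\sum b''(1+h''+|h'|).$$
In particular, $D^2\Phi>0$ and $|\dot s|\lesssim|v|/\sqrt\nu$.

The terms $rh'''\dot y^3$ and $r'h''\dot y^2\dot s$ in (11) sum to $O(|v|^3)$, because $r\gtrsim1$. For the other terms,
$$\sum|r''yh''\dot y|\lesssim|v|\sqrt\nu\log\nu,\qquad\sum b''h''|\dot y|\lesssim|v|\sum b''\sqrt{h''}\lesssim a|v|,$$
$$|a_1|\lesssim\nu\log\nu+\sqrt\nu\,(\nu+a)\lesssim\sqrt\nu\,a.$$
Thus $|D^3\Phi[v,v,v]|\lesssim|v|^3$. Since $w\lesssim\nu$, formula (5) gives $|D^3F[v,v,v]|\lesssim D^2F[v,v]^{3/2}$. The inequality $DF[v]^2\le\nu D^2F[v,v]$ is immediate. Multiplication by a large $C_0$ gives the required normalization.

The set $Q$ is bounded. It is connected, since it retracts onto the curve $y=0$. The function $F$ is locally convex on $Q$ and has compact sublevel sets. Hence the pairs of points whose joining segment lies in $Q$ form a nonempty open and closed subset of $Q\times Q$. So $Q$ is convex. ∎

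We now choose the data for Theorem 1.2.

*The profile.* Let $W=\sqrt s$ on $(0,1]$. Continue it smoothly with $-\frac14\le W''\le-\frac18$, taking $W''$ constant for $s\ge2$. Its maximum is at most $2$ and is attained at a point $s_*\in[3,5]$. Let $I$ be its interval of positivity.

*The gates.* Put $L=50\log\nu$. For each power of two $\sigma\in[5\varepsilon,1/16]$, put
$$\ell=\frac{\sigma\log\nu}{\sqrt\nu},\qquad\Delta=3L\ell.$$
Pack $[\sigma,2\sigma]$ with consecutive intervals of length $2\Delta$, and call the lower half of each a *gate*. List all the gates in decreasing order as $[s_i-\Delta_i,s_i]$, with associated numbers $\sigma_i$ and $\ell_i$. Then
$$s_i+\Delta_i\le s_{i-1}-\Delta_{i-1},\qquad N\asymp\frac{\sqrt\nu\log(1/\varepsilon)}{\log^2\nu}.\tag{12}$$

*The scales.* Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,4]$ and to $1$ on $[8,\infty)$. Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Set
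$$r_i(s)=K\sqrt{\sigma_i}+\int_0^s\chi(t/\sigma_i)\,\psi(t)\,W'(t)\,dt.$$
This function is constant for $s\le4\sigma_i$ and for $s\ge1$. We have $r_i\ge W$ on $(0,\frac12]$ and $r_i\ge\psi W$ on $[\frac12,1]$. Consequently $r_i\ge W/3$ on $I$, and
$$0\le r_i'/r_i\le W'/W\qquad(s<s_*).\tag{13}$$
For $k=1,2,3$ we have $|r_i^{(k)}|\lesssim s^{1/2-k}$. Moreover, $r_i''$ can be positive only on $[4\sigma_i,8\sigma_i]$, where $r_i\gtrsim K\sqrt s$.

*The turns.* Take a smooth function $\beta$ vanishing on $(-\infty,0]$ such that
$$0\le\beta''\le1,\quad\operatorname{supp}\beta''\subset[0,3L],\quad\beta''=1\text{ on }[L,2L],\quad|\beta'''|\lesssim\beta''+1/\nu.$$
To obtain $\beta''$, let it decay at a unit exponential rate away from $[L,2L]$, and cut it off in the first and last unit intervals of $[0,3L]$. For $\pi\in\{1,\dots,d\}^N$, put
$$b_{i\pi_i}(s)=K\sqrt{\sigma_i}\;\beta\Big(\frac{s_i-s}{\ell_i}\Big),\qquad b_{ij}=0\quad(j\ne\pi_i).$$

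The hypotheses of Lemma 3.1 hold after rescaling by $\sigma$ on each dyadic interval $[\sigma,2\sigma]\subset(0,1]$. They hold without rescaling for $s\ge1$. We obtain a family of barriers $C_0F_\pi$ with center $(s_*,0)$ and $\inf f=0$.

The central path lies on the curve $y=0$. In the $i$-th gate it turns toward the axis $z_{i\pi_i}$. On $\{s\ge s_i\}$, the domain and the barrier depend only on $\pi_1,\dots,\pi_{i-1}$.

## 4 Trapping principle for geodesics

We first write the equation for $s$ along a geodesic. Put
$$m=w+\sum\frac{rh'^2}{h''},\qquad P=\sum r'h''\dot y^2,\qquad G=\sum r\Big(h''-\frac{h'h'''}{h''}\Big)\dot y^2,$$
$$T=-P-2\dot s\sum(r''y+b'')h''\dot y+a_1\dot s^2,$$
$$E=-G-2\dot s\sum r'h'\dot y+\Big(\nu W''-\sum r''h\Big)\dot s^2.$$
Evaluating (3) on the vector with $ds=1$ and $dy=0$ gives $2a\ddot s+T=2\mu U$. The vector $\nabla\Phi$ has components $ds=U/a$ and $dy=h'/h''$. Hence (4) reads $2(m+U^2/a)\mu=UT/a+E$. These two equations yield
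$$2\Big(a+\frac{U^2}m\Big)\ddot s=-T+\frac{UE}m,\qquad2m\mu=E-2U\ddot s.\tag{14}$$
This calculation holds for any data satisfying Lemma 3.1, and so does the bound $m\gtrsim\nu W$, which follows from (8). For our family, (13) also gives
$$P\ge0,\qquad-\nu W'\le U\le-wW'/W<0\qquad(s<s_*).\tag{15}$$

**4.1. Lemma (No return).** *If a geodesic satisfies $s(\tau_0)<s_*$ and $\dot s(\tau_0)\ge0$, then $s(\tau)\ge s(\tau_0)$ for all $\tau\ge\tau_0$.*

**Proof.** Suppose $\dot s=0$ at a point where $s<s_*$. The right side of the first equation in (14) is then $P+|U|G/m>0$, so $\ddot s>0$. It follows that $s$ increases after $\tau_0$ for as long as it stays below $s_*$.

Suppose it reaches $s_*$. For $s>2$, the function $\partial_s\Phi$ is a constant positive multiple of $s-s_*$. By (6), $Y=s-s_*$ satisfies $\ddot Y=\mu Y$ there. On arrival, $Y=0$ and $\dot Y\ge0$. Lemma 2.2 keeps $Y$ nonnegative from then on. ∎

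For the rest of the section, fix a gate $i$ and rescale by $\sigma_i$. The gate now lies in $[1,2]$, with $\ell=\nu^{-1/2}\log\nu$ and $\Delta=3L\ell$. We have $r_i=K$ for $s\le4$. On $Q\cap\{\frac12\le s\le4\}$, (8) and (15) give
$$\nu\lesssim m\le w+\lambda^2\lesssim\nu^2.\tag{16}$$
Normalize each geodesic by $w|\dot x|^2+\dot w^2=1$.

**4.2. Lemma.** *Suppose that $s\in[1,2]$ and $w<1$ at a point of a geodesic. Then $s$ varies by $O(\nu^{-1/2})$ on one of the two halves of the geodesic issuing from this point.*

**Proof.** Orient the geodesic so that $\dot w\le0$ at the point. While $s\in[\frac12,4]$, relations (4) and (16) and Lemma 3.1 give
$$|\mu|\lesssim\frac{(1+\lambda)|\dot x|^2}{w+\lambda^2}\lesssim\frac{|\dot x|^2}{\sqrt\nu}.$$
Thus $\ddot w\le-\frac14|\dot x|^2$ when $w\le1$, and $w$ keeps decreasing.

Write $\dot w=-\sin\varphi$ with $0\le\varphi<\pi/2$. Then $\cos\varphi=\sqrt w\,|\dot x|$, so $|\dot x|\le4\sqrt w\,\dot\varphi$. The integral of $|\dot x|$ is therefore at most $2\pi$. Since $|\dot s|\lesssim|\dot x|/\sqrt\nu$, the variable $s$ never leaves $[\frac12,4]$, and the assertion follows. ∎

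**4.3. Theorem (Trapping principle).** *Fix $\pi_1,\dots,\pi_{i-1}$, a point of $Q$ with $s\ge s_i+\Delta_i$, and a nonzero initial velocity. There is a set of at most $\nu^{75}$ indices, depending only on these data, with the following property. If $\pi_i$ is not in this set, the entire geodesic ray stays in $\{s>s_i-\Delta_i\}$.*

**Proof.** Until its first arrival at $s=s_i$, the ray does not depend on $\pi_i,\dots,\pi_N$. If it never arrives, there is nothing to prove. Otherwise let the arrival time be $\tau=0$. If $w(0)<1$, Lemma 4.2 already prevents the ray from crossing the gate. So assume $w(0)\ge1$. Then $|\dot x|\le1$ and $|\dot w|\le1$ at time $0$.

*Step 1: the exceptional indices.* Put $\delta=\nu^{-36}$, $Y_j=-h'(y_{ij})$ and $p_j=w\dot Y_j-\dot wY_j$. Call $j$ exceptional if $|Y_j(0)|>\delta$ or $|p_j(0)|>\delta$.

Since $\sum h\lesssim\nu$, only $O(\nu/\delta^2)$ indices have $|y_{ij}|>c\delta$. Since $\sum rh''\dot y^2\le1$, only $O(\nu^2/\delta^2)$ of the others have $|\dot y_{ij}|>c\delta/\nu$. Hence at most $\nu^{75}$ indices are exceptional.

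Suppose that $\pi_i$ is not exceptional, but the ray reaches $s_i-\Delta$. Put $u=(s_i-s)/\ell$. By Lemma 4.1, $u$ increases from $0$ to $3L$. By Lemma 4.2, $w\ge1$ while $0\le u\le2L$. On this portion of the ray, (15) and (16) give
$$1\le w\le2\nu,\quad\nu^{-1}\lesssim|\dot x|\le1,\quad|\dot w|\le1,\quad|\dot s|\lesssim\nu^{-1/2},\quad\tfrac14\le-U\le\nu.\tag{17}$$
Write $Y=Y_{\pi_i}$, and let $Z,p$ be as in Lemma 2.2. Since $r_i$ is constant here, (6) and (11) give
$$\ddot Y=\mu Y+g,\qquad g=\tfrac12\big(|h'''|\,\dot y^2+h''\beta''(u)\,\dot u^2\big)\ge0,\tag{18}$$
with $y=y_{i\pi_i}$.

Let $\tau_1$ be the first time at which $|Y|+|\dot Y|=\nu^{-8}$ or $u=L+1$.

*Step 2: the ray cannot linger.* We claim that
$$\tau_1\le\nu^4,\qquad\int_0^{\tau_1}(1+\tau)\,\mu_+\,d\tau\le1.\tag{19}$$
Each $r'$ is nonnegative and has bounded first and second derivatives on $[\frac12,4]$. Taylor's formula therefore gives $(r'')^2\lesssim r'$ on $[1,2]$. By Cauchy–Schwarz, (9) and (13),
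$$\Big|\sum r''yh''\dot y\Big|\lesssim\sqrt{P\nu}\,\log\nu,\qquad\Big|\sum r'h'\dot y\Big|\le\sqrt{Pm}.$$
On $[0,\tau_1]$, the terms of $T$ containing $b''$ or $b'''$ are $O(\sqrt\nu\,(|Y|+|\dot Y|))=O(\nu^{-7})$. The rest of $a_1$ is $O(\nu\log\nu)$. The coefficient of $\dot s^2$ in $E$ is $O(\nu)$, and $U^2/m\lesssim\nu$. Absorbing the mixed terms, we obtain
$$-T+\frac{UE}m\ge\frac P2+\frac{|U|G}m-C\nu\log^2\nu\;\dot s^2-C\nu^{-7}.$$

On the same interval, $\nu\lesssim a+U^2/m\lesssim\nu\log\nu$. By (9), (16) and (17),
$$\frac{|U|G}m\gtrsim\nu^{-3}\sum rh''\dot y^2,\qquad a\dot s^2+\sum rh''\dot y^2\gtrsim\nu^{-2}.$$
Consequently (14) implies, for a suitable $\Lambda=C\log^2\nu$,
$$R:=\ddot s+\Lambda\dot s^2\ \ge\ \frac{cP}{\nu\log\nu}+\frac{\dot s^2}2+\nu^{-7}.\tag{20}$$
The second equation in (14) then gives
$$\mu_+\lesssim P/\nu+\dot s^2+R\lesssim R\log\nu.\tag{21}$$

Let $V=\Lambda^{-1}e^{\Lambda(s-s_i)}$. Since $\Lambda\Delta=o(1)$, we have $\ddot V\ge R/2$. Also $\dot V\le0$. Integration by parts yields
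$$\tfrac12\int_0^{\tau_1}(1+\tau)R\,d\tau\le|\dot V(0)|+V(0)-V(\tau_1)\lesssim\Delta.$$
Together with (20) and (21), this proves (19).

*Step 3: the turn makes $Z$ and $p$ positive.* Let $X$ solve $\ddot X=\mu X$ with $X(0)=1$ and $q(0)=1$, where $q=w\dot X-\dot wX$. By Lemma 2.2, $X$ is positive. Since $\dot X(0)\le2$,
$$X(\tau)\le1+2\tau+\tau\int_0^\tau\mu_+X.$$
Gronwall's inequality and (19) give $X\lesssim1+\tau\lesssim\nu^4$ on $[0,\tau_1]$. Then (7) gives $0<q\lesssim\nu^8$.

The functions $\tilde Z=Z+\delta X/w$ and $\tilde p=p+\delta q$ satisfy (7) and start in $[0,2\delta]$. They are therefore nondecreasing. We show that
$$\tilde p(\tau_1)\ge\nu^{-14}.\tag{22}$$

If $u(\tau_1)=L+1$, then $g\ge\dot u^2/4$ while $L\le u\le L+1$. Cauchy–Schwarz gives $\tilde p(\tau_1)\ge1/(4\tau_1)$, which implies (22).

Otherwise $|Y|+|\dot Y|=\nu^{-8}$ at $\tau_1$. If (22) failed, then (7) and (19) would give $\tilde Z\lesssim\nu^{-10}$. This would imply $|Y|\lesssim\nu^{-9}$ and $|\dot Y|\le|p|+|Y|\lesssim\nu^{-9}$, a contradiction.

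On $[0,\tau_1]$ we have $g\lesssim1$, so the derivative of $\tilde p$ is $O(\nu)$. By (22), $\tilde p\ge\frac12\nu^{-14}$ on a subinterval of length at least $c\nu^{-15}$. Hence $\tilde Z(\tau_1)\gtrsim\nu^{-31}$. Since $\delta X/w\lesssim\nu^{-32}$ and $\delta q\lesssim\nu^{-28}$, we conclude that
$$Z(\tau_1)\gtrsim\nu^{-31},\qquad p(\tau_1)\gtrsim\nu^{-14}.\tag{23}$$

*Step 4: exponential growth.* By Lemma 2.2, $Z$ and $p$ are positive and nondecreasing after $\tau_1$. Thus $y<0$ and $h''(y)=1+Y$. For $L+1\le u\le2L$, equations (7) and (18) give
$$\frac d{d\tau}(pZ)\ \ge\ \frac{p^2}{w^2}+Yg\ \ge\ \frac{p^2}{w^2}+\frac12Y^2\dot u^2\ \ge\ pZ\,\dot u.$$
By (23), at $u=2L$ we have $pZ\gtrsim\nu^{-45}e^{L}=\nu^5$.

On the other hand, (9) and (17) give $Z\le Y\lesssim\nu$ and $|\dot Y|\lesssim\sqrt{h''}\,|\dot x|\lesssim\sqrt\nu$. So $pZ\lesssim\nu^{5/2}$. This contradiction proves the theorem. ∎

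## 5 Number of steps of an arbitrary method

**5.1. Lemma.** *Fix a straight line, an index $i$, and numbers $\rho,M>0$. There are at most $2M$ indices $j$ for which some point of the line satisfies*
$$z_{ij}\ge2\rho,\qquad\sum_k(z_{ik}/\rho-1)_+\le M.$$

**Proof.** Orient the line, and choose such a point for each of these indices. Consider the indices for which $z_{ij}$ is nondecreasing along the line. At the last of their chosen points, each contributes at least $1$ to the sum. So there are at most $M$ of them. The same argument, using the first point, bounds the number of the others. ∎

**Proof of Theorem 1.2.** Consider a point of $\overline Q$ with $s\le s_i-\Delta_i$, and put $\rho=K\sqrt{\sigma_i}$. At this point $r_i=\rho$ and $L^2\le b_{i\pi_i}/\rho\lesssim\sqrt\nu$. Since $y\ge-2\log\nu$ and $(y-1)_+\lesssim h(y)$, we have
$$z_{i\pi_i}\ge2\rho,\qquad\sum_k(z_{ik}/\rho-1)_+\le C\nu.$$
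By Lemma 5.1, a given line misses $\overline Q\cap\{s\le s_i-\Delta_i\}$ unless $\pi_i$ belongs to a set of $O(\nu)$ indices determined by the line.

Take $d=6N\lceil\nu^{75}\rceil$, choose $\pi$ uniformly, and fix the random choices of the method. Treat the output as one more query, namely a line through the output point. We construct decreasing events $\mathcal G_k$, depending only on $\pi_1,\dots,\pi_{2k}$, on which the first $k$ answers also depend only on $\pi_1,\dots,\pi_{2k}$. The event $\mathcal G_0$ is the whole space.

On $\mathcal G_k$, the next query is determined by $\pi_1,\dots,\pi_{2k}$. Put $i=2k+1$.

- For a line query, exclude the $O(\nu)$ values of $\pi_i$ described above. The answer then depends only on $\pi_1,\dots,\pi_i$.
- For a geodesic query, make the same exclusion for a line through the initial point. Whether this point lies in $Q$ is then determined by $\pi_1,\dots,\pi_i$. If it does, (12) shows that it has $s\ge s_{i+1}+\Delta_{i+1}$. Apply Theorem 4.3 at gate $i+1$ to both rays, and exclude at most $2\nu^{75}$ values of $\pi_{i+1}$. The whole geodesic then lies in $\{s>s_{i+1}-\Delta_{i+1}\}$, so the answer depends only on $\pi_1,\dots,\pi_{i+1}$.

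These exclusions define $\mathcal G_{k+1}$ and cost probability at most $3\nu^{75}/d$. For at most $N/2$ queries, including the output, the total cost is at most $1/4$.

On the remaining event, an output in $Q$ satisfies $s>s_N-\Delta_N\ge5\varepsilon\ge\varepsilon s_*$, so it is not an $\varepsilon$-solution. Averaging over the random choices of the method gives a $\pi$ for which its success probability is at most $1/4$.

The number $N$ is given by (12), and $n=1+Nd\le\nu^{77}\log^2(1/\varepsilon)$. Running the construction with $\nu/C_0$ in place of $\nu$ makes the barrier parameter equal to $\nu$. ∎

**Remark.** The same bound holds for the number of rounds when each round contains $J$ simultaneous queries. It suffices to multiply $d$ by $J$.

## 6 A program solved by a single geodesic

Gentler turns still stop straight lines, but a geodesic can follow them.

**Proof of Theorem 1.3.** In (10), take $W=1-s^2/2$ and $r_i=1$, and write $u=-\sqrt\nu\,s$. Let $\ell=\nu^{1/6}$ and $N=\lfloor c_1\nu^{1/3}\rfloor$, where $c_1$ is a small constant. The implied constants below are independent of $c_1$.

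Fix a function $\beta_0$ vanishing on $(-\infty,0]$ such that $\beta_0''\le1$ is the fourth power of a nonzero smooth function supported in $[0,1]$. Put
$$b_{i\pi_i}=\beta_0(u/\ell-i),\qquad b_{ij}=0\quad(j\ne\pi_i).$$
Since $|\beta_0'''|\lesssim(\beta_0'')^{3/4}$, we have $|b_{uuu}|\lesssim b_{uu}+\ell^{-6}=b_{uu}+1/\nu$. Lemma 3.1 therefore applies. The center is $0$, and a $\frac12$-solution must have $u\ge\sqrt{\nu/2}$.

*Line queries.* A point of $\overline Q$ with $u\ge(i+C\log\nu)\ell$ satisfies $z_{i\pi_i}\ge2$ and $\sum_k(z_{ik}-1)_+\lesssim\nu$. Take $d=\lceil CN\nu\rceil$ and argue as in §5, applying Lemma 5.1 at the first undisclosed index. Outside an event of total probability at most $1/4$, each query discloses only $O(\log\nu)$ further entries of $\pi$. Hence $\Omega(N/\log\nu)$ queries are needed. The dimension is $O(\nu^{5/3})$.

*One geodesic query.* Start at the center with $\dot u=1$ and $\dot z=0$. Each $Y=-h'(y_{ij})$ satisfies (6) with
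$$g=\tfrac12\big(|h'''|\,\dot y^2+h''b_{uu}\,\dot u^2\big)\ge0.$$
By uniqueness, $y_{ij}$ remains zero until $b_{ij}$ begins to bend. By Lemma 2.2, $y_{ij}\le0$ at all times. For $\xi_i=e^{-y_{i\pi_i}/2}-1\ge0$, the equation becomes
$$\ddot\xi_i=\tfrac14(1+\xi_i)\,b_{uu}\dot u^2+\mu\,\frac{\xi_i(2+\xi_i)}{2(1+\xi_i)}.\tag{24}$$

Consider the maximal initial interval of times $\tau\le4c_1\sqrt\nu$ on which
$$\tfrac12\le\dot u\le2,\qquad|\mu|\le\frac1{c_1\nu}.\tag{25}$$
The $i$-th turn takes time at most $2\ell$, and $b_{uu}\le\ell^{-2}$. Gronwall's inequality applied to (24) gives $\xi_i\lesssim1$ and $|\dot\xi_i|\lesssim1/\ell$ during this turn. Afterwards $|\ddot\xi_i|\le|\mu|\xi_i$. Since $|\mu|\tau^2\le16c_1$, the bound $|\dot\xi_i|\lesssim1/\ell$ persists. It follows that
$$G\le4\sum\dot\xi_i^2\lesssim N/\ell^2\le1,\qquad\sum h\le2\sum\xi_i^2\lesssim c_1^3\nu.$$
In particular, $w\ge\nu/2$, so the geodesic stays in a compact subset of $Q$.

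Now use (14) in the variable $u$. Here $a\ge1$, $U=u$, $m\gtrsim\nu$, $E=-G-\dot u^2=O(1)$ and $T=O(\ell^{-3})=O(\nu^{-1/2})$. Therefore
$$|\ddot u|\lesssim\nu^{-1/2},\qquad|\mu|\lesssim1/\nu.$$
For small $c_1$, these estimates improve (25) strictly. So (25) holds up to $\tau=4c_1\sqrt\nu$. At that time $u\ge2c_1\sqrt\nu\ge(N+1)\ell$, and all the turns have been passed.

At this point, $\partial_u\partial_{z_{ij}}\Phi\ne0$ exactly when $j=\pi_i$. The germ of $F$ thus determines $\pi$. The method now knows the whole program and can output an $\varepsilon$-solution for any $\varepsilon>0$. As before, replacing $\nu$ by $\nu/C_0$ completes the proof. ∎
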